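\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}
\title{\bf Revising pairwise comparisons with an inconsistency index: a steering theorem and an axiomatic characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
{\small\noindent
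Inconsistency indices are used both to assess pairwise comparisons and to suggest how to revise them. We study which priority vectors can result from a sequence of corrections, each moving one comparison all or part of the way to the nearest value that minimizes the index. Let $n$ be the number of alternatives and $\tau$ the largest logarithmic error of a triad. We first consider indices that are invariant under relabelling and rescaling, and are smooth and nondegenerately convex in the logarithms of the comparisons. They include Saaty's index, the Pel\'aez--Lamata index and the Geometric Consistency Index. For each such index and all large $n$, suitably chosen corrections approach any priority vector whose logarithmic ratios are within $n^{n/10}\tau$ of the judgments. For the Geometric Consistency Index they never go beyond $n^{n/2+2}\tau$. We then consider invariant indices that are U-shaped in each comparison, with continuously varying optimal values. Such an index satisfies two new axioms if and only if it recommends the same corrections as the least absolute deviations index, for which the corresponding bound is just $\tau$.}

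\section{Introduction}

In the Analytic Hierarchy Process (AHP) of \citet{Saaty1977}, and in related methods, a decision maker compares alternatives in pairs and a priority vector is derived from the answers. The answers usually contradict each other to some extent, and an inconsistency index measures by how much. \citet{BF2015} proposed five axioms for such indices. Of the seven indices they examined, three were proved to satisfy all the axioms: Saaty's $CI$, the index $CI^*$ of Pel\'aez and Lamata, and the Geometric Consistency Index $GCI$. Further axioms were studied by \citet{Brunelli2017} and \citet{KU2018}, while \citet{Csato2018,Csato2019} characterized Koczkodaj's inconsistency ranking and the usual ranking of triads.

\citet{BF2015} motivated their axioms by the effect that an index can have on the decision, and they left the relationship between indices and priority vectors for future research. The effect is most direct when the index is used to revise judgments. The decision maker is shown a comparison whose modification would reduce the index, modifies it, and the step is repeated \citep{Harker1987,Saaty2003,Aguaron2021}. The procedure is meant to remove small errors while preserving the underlying preferences.

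Some forms of revision are well understood. Orthogonal projections of whole triads converge \citep{HK1996}, and their limit is given by the geometric mean method \citep{KS2016}. \citet{BFP2015} showed how to find the fewest modifications that make a matrix acceptable, and \citet{GG2012} compared the effects of improvement procedures numerically. To our knowledge, it has not been determined how far revisions of single comparisons can move the priorities, or how this depends on the index.

We give two answers. The first is a steering theorem (Theorem \ref{th:steer}). It applies to a class of smooth convex indices, called regular below, which contains $CI$, $CI^*$ and $GCI$. Someone who chooses the order and the sizes of the corrections can amplify an inconsistency by a factor of $n^{n/10}$, for large $n$, and in any direction. This is so although every step reduces the index and no step passes the value that the index regards as optimal. For example, with at least $27$ alternatives, \emph{every} inconsistent matrix on Saaty's scale can be steered, through matrices with real entries, arbitrarily close to \emph{every} priority vector with ratios at most $9$. The phenomenon recalls the agenda theorem of \citet{McKelvey1976} for majority voting. For $GCI$ we also prove an upper bound, so that its amplification is $n^{\Theta(n)}$ (Theorem \ref{th:upper}).

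The second answer is axiomatic (Theorem \ref{th:char}). We ask that an index always object to some comparison of an inconsistent matrix, and that its objections stay the same when an error it has already found is made worse. Among invariant indices that are U-shaped in each comparison, in the sense of Axiom \ref{ax:U}, these requirements determine the recommendations completely. They also determine the priority method: corrections lead exactly to the least absolute deviations vectors, and there is no amplification.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:indices} defines the indices. Section \ref{sec:axioms} introduces corrections and the axioms. The results are stated in Section \ref{sec:results} and discussed, with their limitations, in Section \ref{sec:discussion}. Most proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Fix $n\ge3$. A \emph{pairwise comparison matrix} is a positive matrix $\A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$. It is \emph{consistent} if $a_{ij}=w_i/w_j$ for some positive \emph{priority vector} $\w$. We identify $\A$ with the skew-symmetric matrix $X=(x_{ij})=(\ln a_{ij})$ and use the inner product $\ip XY=\sum_{i<j}x_{ij}y_{ij}$. The consistent matrices form the subspace
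\[
\cC=\{\dd u: u\in\mathbb R^n\},\qquad (\dd u)_{ij}=u_i-u_j .
\]

Alternatives are regarded as vertices of a complete graph. An \emph{edge} $ij$ is an unordered pair of distinct vertices and an \emph{arc} $a=(i,j)$ is an ordered pair. The matrix $E_a=E_{ij}$ has entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. We put
\[
Z_{ijk}=E_{ij}+E_{jk}+E_{ki},\qquad S_v=\sum_{j\ne v}E_{vj}\in\cC .
\]
Adding $hS_v$ to a consistent matrix multiplies the weight of $v$ by $e^h$.

The orthogonal complement of $\cC$ consists of the \emph{circulations}, that is, the skew-symmetric matrices with zero row sums. It is spanned by the $Z_{ijk}$. The orthogonal projection $\Pi$ onto it is given by
\begin{equation}\label{eq:Pi}
(\Pi X)_{ij}=\frac1n\sum_{k=1}^n(x_{ij}+x_{jk}+x_{ki}).
\end{equation}
The departure of a priority vector from the judgments is measured by
\[
\Delta(\A,\w)=\max_{i,j}\left|\ln\left(a_{ij}w_j/w_i\right)\right| .
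\]

\section{Inconsistency indices}\label{sec:indices}

An inconsistency index is a real function of $\A$, written $I(\A)$ or $I(X)$. We shall refer to five indices.

\begin{definition}[Consistency Index \citep{Saaty1977}]
If $\lambda_{\max}$ is the Perron eigenvalue of $\A$, then $CI(\A)=(\lambda_{\max}-n)/(n-1)$.
\end{definition}

\begin{definition}[Index $CI^*$ \citep{PL2003}]
\[
CI^*(X)=\binom n3^{-1}\sum_{i<j<k}\bigl(2\cosh\ip{Z_{ijk}}X-2\bigr).
\]
\end{definition}

\begin{definition}[Geometric Consistency Index \citep{CW1985,AM2003}]
\[
GCI(X)=\frac{2}{(n-1)(n-2)}\,\|\Pi X\|^2 .
\]
\end{definition}

\begin{definition}[Largest triad error]
$\tau(X)=\max_{i,j,k}|x_{ij}+x_{jk}+x_{ki}|$.
\end{definition}
\noindent The index of \citet{DK1994} equals $1-e^{-\tau}$.

\begin{definition}[Least absolute deviations index]
\begin{equation}\label{eq:L}
L(X)=\min_{u\in\mathbb R^n}\sum_{i<j}|x_{ij}-u_i+u_j| .
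\end{equation}
\end{definition}
\noindent If $u$ is a minimizer, we call $(e^{u_1},\dots,e^{u_n})$ a \emph{least absolute deviations vector}. These vectors were proposed as priorities by \citet{CK1988}; see also \citet{Bryson1995}. Indices induced by norms, such as $L$, were studied by \citet{FCC2020}.

\section{Axioms}\label{sec:axioms}

In our notation, the axioms of \citet{BF2015} are as follows.
\begin{description}
\item[A1] $I$ attains its minimum exactly on $\cC$.
\item[A2] $I$ is invariant under relabelling of the alternatives.
\item[A3] $I(bX)\ge I(X)$ for $b>1$.
\item[A4] If one comparison of a consistent matrix moves away from its initial value, $I$ is non-decreasing along the way.
\item[A5] $I$ is continuous.
\end{description}
We add four axioms. The first two express familiar properties, and the last two concern the advice given by an index.

\subsection*{Axiom 6: Invariance under rescaling}
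If an alternative is replaced by twice as much of it and its comparisons are adjusted accordingly, no contradiction is created or removed. Invariance of this kind appears in \citet{Csato2018} and \citet{FCC2020}.
\begin{axiom}
$I(X+\dd u)=I(X)$ for all $X$ and $u$.
\end{axiom}

\subsection*{Axiom 7: U-shape in single comparisons}
Axiom A4 concerns a single comparison of a consistent matrix. The next axiom extends it to every matrix, in the spirit of the result of \citet{AG1993} on $\lambda_{\max}$.
\begin{axiom}\label{ax:U}
For every arc $a$ there are continuous real functions $m_a^-\le m_a^+$ of the other comparisons such that, as a function of $x_a$, the index is strictly decreasing up to $m_a^-$, constant on $[m_a^-,m_a^+]$, and strictly increasing from $m_a^+$ on.
\end{axiom}

An index satisfying A7 declares each comparison too high, too low or optimal.

\begin{definition}
Let $I$ satisfy A7. Its \emph{diagnosis} of $X$ is the set of arcs
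\[
D_I(X)=\{a: x_a>m_a^+(X)\}.
\]
A \emph{correction} of size $s$ replaces $X$ by $X-sE_a$, where $a\in D_I(X)$ and $0<s\le x_a-m_a^+(X)$. It is \emph{full} if $s=x_a-m_a^+(X)$. A priority vector $\w$ is \emph{reachable} from $\A$ if finite sequences of corrections starting at $\A$ come arbitrarily close to the matrix $(w_i/w_j)$.
\end{definition}

Raising $x_{ij}$ is the same as lowering $x_{ji}$, so both directions are covered. Every correction strictly reduces the index, and a strictly increasing transformation of $I$ has the same corrections. Near $(w_i/w_j)$, the eigenvector and geometric mean methods both return approximately $\w$, so the outcome does not depend on which is used.

\subsection*{Axiom 8: Correctability}
An index that detects inconsistency should be able to point to a comparison worth revising.
\begin{axiom}
$D_I(X)\ne\emptyset$ for every inconsistent $X$.
\end{axiom}
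\begin{example}\label{ex:stall}
Let $n\ge4$ and $a_{12}=a_{34}=2$, with all other comparisons equal to $1$. No change of a single comparison reduces $\tau$, so $\tau$ violates A8.
\end{example}

\subsection*{Axiom 9: Stability of the diagnosis}
Suppose that a comparison has been found too high. Making it even higher should neither clear another comparison nor put a new one under suspicion. In the theory of outliers, such failures are known as masking and swamping \citep{BL1994}.
\begin{axiom}
If $a\in D_I(X)$ and $s>0$, then $D_I(X+sE_a)=D_I(X)$.
\end{axiom}
\begin{example}
Let $n=4$ and $a_{12}=a_{13}=2$, with all other comparisons equal to $1$. For $GCI$, both $a_{12}$ and $a_{13}$ are too high. Since $(\Pi X)_{13}=x_{13}/2-x_{12}/4$, raising $a_{12}$ to $8$ makes $a_{13}$ too low. Thus A9 is violated.
\end{example}

\subsection{Significance of the axioms}
Without A8, revision can stall at an inconsistent matrix. The role of A9 is seen in the following notion. We say that $I$ \emph{backtracks} if some sequence of corrections lowers a comparison at one step and raises it at another. Axiom A9 excludes backtracking. When optimal values are unique, that is, $m_a^-=m_a^+$ for all $a$, the absence of backtracking is equivalent to A9. Both facts are shown in the proof of Corollary \ref{cor:back}.

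\subsection{Logical consistency and independence}
\begin{proposition}
Axioms A1--A9 are logically consistent. For $n\ge4$, neither A8 nor A9 follows from the other eight axioms.
\end{proposition}
\begin{proof}
By Propositions \ref{prop:regular} and \ref{prop:L} below, $L$ satisfies all the axioms, $\tau$ violates only A8, and $GCI$ violates only A9.
\end{proof}

\section{On the axioms and the outcome of corrections}\label{sec:results}

We begin with a class that contains the three indices shown to satisfy A1--A5 by \citet{BF2015}.

\begin{definition}
An index is \emph{regular} if it satisfies A1, A2 and A6, is twice continuously differentiable in $X$, and has at every $X$ a Hessian that is positive definite on the circulations.
\end{definition}

\begin{proposition}\label{prop:regular}
The indices $CI$, $CI^*$ and $GCI$ are regular. Every regular index satisfies A1--A8, has unique optimal values, and violates A9 if $n\ge4$.
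\end{proposition}

Our main result is the following. Its constants do not depend on the index, and the matrix need not be close to consistency.

\begin{theorem}\label{th:steer}
Let $n\ge20$ and $\rho_n=2^{n-7}/n^3-1$. For every regular index and every $\A$, each priority vector $\w$ with
\[
\Delta(\A,\w)\le\rho_n\,\tau(\A)
\]
is reachable from $\A$. There is an absolute constant $n_0$ such that, for $n\ge n_0$, the same holds with $\rho_n=n^{n/10}$.
\end{theorem}

The idea is to revise different comparisons at very different speeds. A small correction of a slow comparison makes several faster ones slightly wrong, and correcting these disturbs still faster ones. The errors shrink from one level to the next, but the total amount of revision grows. The comparisons of one alternative are revised fastest of all, and they turn this back-and-forth movement into a drift of its weight in a chosen direction.

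\begin{corollary}\label{cor:scale}
Let $n\ge27$ and let $\A$ be inconsistent, with entries in $\{1/9,1/8,\dots,1/2,1,2,\dots,9\}$. For every regular index, each $\w$ with $w_i/w_j\le9$ for all $i,j$ is reachable from $\A$. In particular, every ranking is reachable.
\end{corollary}
\begin{proof}
Up to inversion, a product $a_{ij}a_{jk}a_{ki}$ is an integer or has the form $pq/r$ with $p,q,r\in\{1,\dots,9\}$. Hence $\tau(\A)\ge\ln(10/9)$. Also $\rho_n>52$, and $\Delta(\A,\w)\le\ln81<52\ln(10/9)$.
\end{proof}

For a particular index the construction gives better constants. The next example is verified in the appendix.

\begin{example}\label{ex:15}
Let $n=15$ and $a_{12}=1.05$, with all other comparisons equal to $1$. Under $GCI$, both $(1,\dots,1,18)$ and $(1,\dots,1,1/18)$ are reachable. Yet the last alternative was judged equal to each of the others.
\end{example}

The order $n\ln n$ of $\ln\rho_n$ in Theorem \ref{th:steer} cannot be improved.

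\begin{theorem}\label{th:upper}
For $GCI$ and every $n\ge3$, the sizes of any sequence of corrections starting at $\A$ add up to at most $n^{n/2+2}\tau(\A)$. Hence every reachable $\w$ satisfies $\Delta(\A,\w)\le n^{n/2+2}\tau(\A)$.
\end{theorem}

Corrections for $GCI$ act on $\Pi X$ as relaxed orthogonal projections. Boundedness of successive projections in arbitrary order is due to \citet{ADW1984} and \citet{Meshulam1996}. \citet{GT2019} bounded the total displacement when the relaxation parameters stay away from $0$ and $2$. Our proof of Theorem \ref{th:upper} uses an induction on dimension, as in this line of work, and keeps track of a determinant.

The index $L$ behaves quite differently.

\begin{proposition}\label{prop:L}
The index $L$ satisfies A1--A9. The index $\tau$ satisfies A1--A7 and A9, and violates A8 if $n\ge4$.
\end{proposition}

\begin{proposition}\label{prop:outcome}
For $L$, the sizes of any sequence of corrections starting at $\A$ add up to at most $L(\A)$. The reachable vectors are exactly the least absolute deviations vectors of $\A$. Each of them satisfies
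\[
\min_k a_{ik}a_{kj}\le w_i/w_j\le\max_k a_{ik}a_{kj}\qquad\text{for all } i,j,
\]
and therefore $\Delta(\A,\w)\le\tau(\A)$.
\end{proposition}

The axioms allow no other advice. No convexity or smoothness is assumed in the next theorem.

\begin{theorem}\label{th:char}
Let $n\ge3$ and let $I$ satisfy A2, A6 and A7. Then $I$ satisfies A8 and A9 if and only if $D_I(X)=D_L(X)$ for every $X$. In that case $I$ and $L$ have the same corrections and the same reachable vectors.
\end{theorem}

\begin{corollary}\label{cor:back}
Consider the indices that satisfy A2 and A6--A8 and have unique optimal values. If $n$ is even, all of them backtrack. If $n$ is odd, $L$ is one of them, and those that do not backtrack are exactly those with the diagnosis of $L$.
\end{corollary}

Table \ref{tab} collects the results for the five indices.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|ccc|l}
 & A1--A7 & A8 & A9 & largest reachable $\Delta/\tau$\\ \hline
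$CI$ & Y & Y & N & at least $n^{n/10}$\\
$CI^*$ & Y & Y & N & at least $n^{n/10}$\\
$GCI$ & Y & Y & N & between $n^{n/10}$ and $n^{n/2+2}$\\
$\tau$ & Y & N & Y & (revision can stall)\\
$L$ & Y & Y & Y & at most $1$
\end{tabular}
\caption{Axioms satisfied (Y) or violated (N) for $n\ge4$. The lower bounds are for $n\ge n_0$.}\label{tab}
\end{table}

\section{Discussion and Future Research}\label{sec:discussion}

Theorem \ref{th:steer} is a worst-case statement. It shows that reducing a regular index at every step does not by itself protect the preferences. It does not say that a given procedure, such as always revising the worst comparison, distorts them. The intermediate matrices have arbitrary positive entries, and the constant $n_0$ given by the proof is very large, so for moderate $n$ only the exponential bound is informative.

The sequences are also long. For $GCI$, a correction of size $s$ reduces $\|\Pi X\|^2$ by at least $(1-2/n)s^2$, so $k$ corrections have total size at most $\sqrt{kn/(n-2)}\,\|\Pi X\|$. Limiting the number of revisions is therefore a real safeguard. Insisting on full corrections is not, at least for $GCI$, as shown after the proof of Theorem \ref{th:upper}.

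Theorem \ref{th:char} determines the advice of an index, and makes no claim about how the index ranks two unrelated matrices. We do not know which indices avoid backtracking when optimal values need not be unique. We also leave open the exact exponent for $GCI$, which lies between $1/10$ and $1/2$, and upper bounds for $CI$ and $CI^*$.

\subsection{Conclusions}
Indices that satisfy the same five axioms can differ greatly as guides for revision. Every regular index allows an inconsistency to be amplified superexponentially in the number of alternatives. Under A2, A6 and A7, correctability and stability of the diagnosis leave exactly one system of recommendations. It keeps every final ratio within the range of the decision maker's original direct and indirect comparisons.

\appendix
\section*{Appendix}

We write $D$ for $D_I$. Under A7, $a\in D(X)$ if and only if $I(X-sE_a)<I(X)$ for some $s>0$, and this is an open condition on $X$.

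\subsection*{Satisfaction of the axioms}

\begin{proof}[Proof of Proposition \ref{prop:L}]
By linear programming duality, $L(X)$ is the maximum of $\ip gX$ over circulations $g$ with entries in $[-1,1]$. By total unimodularity, entries in $\{0,\pm1\}$ suffice. Similarly, $\tau(X)$ is the maximum over $g=0$ and the $Z_{ijk}$. Both are permutation-invariant seminorms vanishing exactly on $\cC$, which gives A1--A6.

Group the $g$ by the value of $g_a$. Either index then takes the form $\max\{\alpha+x_a,\beta,\gamma-x_a\}$, with $\alpha,\beta,\gamma$ continuous in the other comparisons. This gives A7, with $m_a^+=\max\{\beta-\alpha,(\gamma-\alpha)/2\}$. Moreover, $a\in D(X)$ exactly when every maximizing $g$ has $g_a=1$. Raising $x_a$ then leaves the set of maximizers unchanged, which gives A9.

If $X$ is inconsistent and $u$ is optimal in \eqref{eq:L}, some arc has $x_a>(\dd u)_a$, and lowering $x_a$ reduces $L$. So $L$ satisfies A8. For $\tau$, see Example \ref{ex:stall}.
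\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:outcome}]
By the previous proof, a correction of size $s$ reduces $L$ by exactly $s$. This gives the first claim, and shows that a reachable $\dd u$ satisfies $\sum_{i<j}|x_{ij}-u_i+u_j|\le L(X)$. Conversely, let $u$ be optimal. Moving one entry towards that of $\dd u$ reduces $L$ at unit rate and keeps $u$ optimal. Doing so for each entry reaches $\dd u$.

Let $r=X-\dd u$ with $u$ optimal. Lowering $u_i$ slightly does not reduce $\sum|r_{jk}|$, so $r_{ik}\ge0$ for at least half of the $k\ne i$. Counting $k=i$, this holds for more than $n/2$ indices. Likewise $r_{kj}\ge0$ for more than $n/2$ indices. A common index gives $u_i-u_j\le x_{ik}+x_{kj}$. Exchanging $i$ and $j$ gives the other inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
The three indices satisfy A1 and A2 \citep{BF2015}. They satisfy A6 because adding $\dd u$ preserves the triad sums and replaces $\A$ by a similar matrix. The Hessian condition is immediate for $GCI$. For $CI^*$ it holds because the $Z_{ijk}$ span the circulations.

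For $CI$ we use a standard computation behind the log-convexity of the Perron root \citep{Kingman1961,BFR2010}. Let $\lambda(s)$ and $v(s)$ be the Perron eigenvalue and normalized eigenvector corresponding to $X+sY$. They are smooth, since the eigenvalue is simple. Put $\mu=(\ln\lambda)'$ and $h_i=(\ln v_i)'$. The numbers $p_{ij}=a_{ij}e^{sy_{ij}}v_j/(\lambda v_i)$ form a positive stochastic matrix, with stationary distribution $\pi$, say. Differentiating $\sum_jp_{ij}=1$ twice and averaging with $\pi$ gives
\[
\mu'=\sum_{i,j}\pi_ip_{ij}(y_{ij}+h_j-h_i-\mu)^2 .
\]
If this vanishes, the diagonal terms give $\mu=0$, and then $Y=\dd h$. Hence $\lambda''=\lambda(\mu'+\mu^2)>0$ for $Y\notin\cC$.

A regular index is convex, and on the circulations it has a unique minimizer and hence bounded sublevel sets. This gives A3--A5 and A7 with unique optimal values, which are continuous by the implicit function theorem. The gradient $\nabla I$ is a circulation by A6, and $D(X)=\{a:\partial_aI(X)>0\}$. Thus A8 holds, and $D(X)$ never consists of a single arc. But for $n\ge4$ we have $D_L(E_{12})=\{(1,2)\}$, since both $Z_{123}$ and $Z_{124}$ are maximizers. So A9 fails by Theorem \ref{th:char}, whose proof does not use this proposition.
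\end{proof}

\subsection*{The steering theorem}

Throughout this part $I$ is regular and $n\ge8$. Write $X\reach Y$ if $Y$ is a limit of matrices obtained from $X$ by finitely many corrections. This relation is closed in $Y$, and is preserved when the same element of $\cC$ is added to both sides.

A \emph{frame} is a set $F$ of edges forming a connected graph on all the vertices. Let $\Phi_F(X)$ minimize $I$ among the matrices that agree with $X$ on $F$. No nonzero element of $\cC$ vanishes on $F$, so on this affine space $I$ has a positive definite Hessian and compact sublevel sets. Hence $\Phi_F$ is well defined and continuously differentiable, and $\Phi_F(X+\dd u)=\Phi_F(X)+\dd u$. We have $\Phi_F(X)=X$ exactly when $\nabla I(X)$ vanishes outside $F$. The function $I\circ\Phi_F$ is convex, with gradient $(\nabla I)\circ\Phi_F$. For an arc $a$ of $F$ and an arc $b$ outside $F$, put
\[
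z_F(a,b)=\frac{\partial\,\Phi_F(X)_b}{\partial x_a}.
\]
This is a continuous function of $X$, invariant under $\cC$. Its modulus depends only on the underlying edges.

\begin{lemma}\label{lem:relax}
The relation $\reach$ is transitive, and $X\reach\Phi_F(X)$ for every frame $F$.
\end{lemma}
\begin{proof}
Let $X\reach Y$ and let $Y-sE_a$ be a correction of $Y$. For $0<s'<s$ we have $a\in D(Y-s'E_a)$. By openness, subtracting $s'E_a$ is a correction of every matrix near $Y$. So $X\reach Y-s'E_a$, and we may let $s'\to s$. Transitivity follows by induction and closedness.

For the second claim, repeatedly make a full correction of the comparison outside $F$ whose partial derivative has the largest modulus. The iterates stay in a compact set, and $\nabla I$ is locally Lipschitz. Each step therefore reduces $I$ by at least a constant times the square of that derivative. So these derivatives tend to zero and the iterates converge to $\Phi_F(X)$.
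\end{proof}

Let $T=\{12,23,13\}$ and
\[
\cB=\{\tfrac t3Z_{123}+\dd u: t\ge0,\ u\in\mathbb R^n\}.
\]
We regard a frame as an electrical network with unit resistances; see \citet{DS1984} for the elementary facts used below. The next lemma is the reason why our constants do not depend on the index.

\begin{lemma}\label{lem:base}
(a) For every real $t$, the gradient of $I$ at $\frac t3Z_{123}+\dd u$ is a multiple of $Z_{123}$. The multiple is positive if $t>0$.

(b) Let $F\supseteq T$ be a frame, $a=(i,h)$ an arc of $F$, and $V$ the potential of a unit current from $i$ to $h$ in $F$. Suppose that no edge meeting $\{1,2,3\}$ carries current, or that $I=GCI$. Then $z_F(a,(j,k))=V_j-V_k$ on $\cB$ for all $jk\notin F$.
\end{lemma}
\begin{proof}
By A6 we may take $u=0$. Let $Q=\{4,\dots,n\}$.

(a) By A2, the gradient is invariant under permutations of $Q$ and cyclic permutations of $1,2,3$. So it vanishes inside $Q$ and is constant on the arcs from $Q$ to $\{1,2,3\}$. This constant is zero because the gradient is a circulation. What remains is a multiple of $Z_{123}$, whose sign follows from convexity and A1.

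(b) The Hessian $\nabla^2I$ commutes with permutations of $Q$. For distinct $j,k,l\in Q$, the matrix $\nabla^2I\,Z_{jkl}$ therefore changes sign under each transposition of $\{j,k,l\}$. An entry with at most one index in this set is fixed by one such transposition, and so is zero. By invariance under $3$-cycles, $\nabla^2I\,Z_{jkl}=qZ_{jkl}$, and $q$ does not depend on the triple. Thus $\nabla^2I\,c=qc$ for every circulation $c$ supported inside $Q$. For $GCI$ this holds for all circulations.

The derivative of $\Phi_F$ in the direction $E_a$ is the unique matrix $Y$ that agrees with $E_a$ on $F$ and for which $\nabla^2I\,Y$ vanishes outside $F$. Let $c$ equal $E_a-\dd V$ on $F$ and zero elsewhere. By Kirchhoff's law $c$ is a circulation, and by hypothesis $\nabla^2I\,c=qc$. Since $\nabla^2I\,\dd V=0$, we get $Y=c+\dd V$.
\end{proof}

An \emph{$F$-descent} of length $\sigma$ along an edge $e\in F$ is a curve
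\[
X(s)=\Phi_F(X-sE_a),\qquad 0\le s\le\sigma,
\]
where $a$ is an orientation of $e$ and $\partial_aI(X(s))>0$ for $s<\sigma$. Call $g\ge0$ \emph{admissible} for $(F,e)$ if there is an open set $U\supseteq\cB$ with $U+\cC=U$ such that every $F$-descent along $e$ contained in $U$ satisfies
\begin{equation}\label{eq:gain}
X(0)\reach X(\sigma)+\eta S_n\qquad\text{whenever }|\eta|\le g\sigma .
\end{equation}
The \emph{gain} $G(F,e)$ is the supremum of the admissible numbers. We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:gain}
(a) Every $F$-descent satisfies $X(0)\reach X(\sigma)$. Thus $0$ is admissible.

(b) Let $F\subseteq F'$ be frames, and suppose that $|z_F(e,f)|\ge\zeta_f\ge0$ on $\cB$ for each $f\in F'\setminus F$. Then
\[
G(F,e)\ge G(F',e)+\sum_{f\in F'\setminus F}\zeta_f\,G(F',f).
\]
In particular, $G(F,e)\ge G(F',e)$.

(c) Let $v$ be a leaf of $F$ that is not an end of $e=ih$, and put $a=(i,h)$. Suppose that on $\cB$ we have $z_F(a,(i,v))=\zeta$ and $z_F(a,(h,v))=-\zeta$ for a constant $\zeta>0$. Let $F^j$ be obtained from $F$ by replacing the edge at $v$ with $jv$. Then
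\[
G(F,e)\ge\min\{G(F^i,e),G(F^h,e)\}.
\]
If $v=n$, then also $G(F,e)\ge\zeta$.
\end{lemma}
\begin{proof}
By closedness it is enough to consider descents with $\partial_aI>0$ on all of $[0,\sigma]$. For (a) and (b), divide this interval into equal steps of small length $\varepsilon$.

(a) By compactness, subtracting $\varepsilon E_a$ is a correction of $X(s)$ for every $s$, once $\varepsilon$ is small. Lemma \ref{lem:relax} then gives $X(s)\reach X(s+\varepsilon)$.

(b) Take admissible numbers $g'$ for $(F',e)$ and $g_f$ for $(F',f)$. Take $\kappa_f\in(0,\zeta_f)$ if $\zeta_f>0$, and $\kappa_f=0$ otherwise. Let $U$ be the intersection of the corresponding open sets with the sets $\{|z_F(e,f)|>\kappa_f\}$ for $\zeta_f>0$. Consider an $F$-descent in $U$.

From $X(s)$, first follow the $F'$-descent of length $\varepsilon$ along $e$. Then apply the procedure of Lemma \ref{lem:relax} to $I\circ\Phi_{F'}$ in the variables $F'\setminus F$. This gives a sequence of $F'$-descents along edges of $F'\setminus F$, converging to $X(s+\varepsilon)$. They lie in the set of matrices $Y$ that agree with $X(s+\varepsilon)$ on $F$ and have $I(Y)\le I(X(s))$. The diameter of this set tends to zero with $\varepsilon$, uniformly in $s$, by compactness and uniqueness of the minimizer. So for small $\varepsilon$ all these descents are contained in $U$.

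The descents along $f$ have total length at least $|x_f(s+\varepsilon)-x_f(s)|\ge\kappa_f\varepsilon$. Applying \eqref{eq:gain} to each descent and passing to the limit,
\[
X(s)\reach X(s+\varepsilon)+\eta S_n\qquad\text{whenever }|\eta|\le\Bigl(g'+\sum_f\kappa_fg_f\Bigr)\varepsilon .
\]
Joining the steps shows that $g'+\sum_f\kappa_fg_f$ is admissible.

(c) Along an $F$-descent, the gradient is a circulation supported on $F$, so it vanishes on every edge at $v$. Hence, with $\xi_j(s)=x_{jv}(s)-x_{jv}(0)$, the curve $X(s)+\xi_j(s)S_v$ is an $F^j$-descent. Follow the $F^i$-descent up to time $s_1$ and an $F^h$-descent afterwards. The endpoint is
\[
X(\sigma)+\bigl(\xi_i(s_1)+\xi_h(\sigma)-\xi_h(s_1)\bigr)S_v .
\]
Fix $\kappa\in(0,\zeta)$. In a $\cC$-invariant neighbourhood of $\cB$, the derivatives $\xi_i'$ and $\xi_h'$ have opposite signs and modulus at least $\kappa$. As $s_1$ varies, the coefficient of $S_v$ therefore takes every value in $[-\kappa\sigma,\kappa\sigma]$. If $v=n$, part (a) shows that $\kappa$ is admissible. In any case, we may choose $s_1$ so that the coefficient is zero and apply \eqref{eq:gain} to the two pieces. This gives the first inequality.
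\end{proof}

We start from the frame
\[
F_0=T\cup\{14,25,46\}\cup\{5j:7\le j\le n\}.
\]
Let $b_j=-1/3$ for $j\in\{1,4,6\}$, $b_3=0$, and $b_j=1/3$ otherwise. For $X=\frac t3Z_{123}+\dd u$ and every real $s$,
\begin{equation}\label{eq:slow}
\Phi_{F_0}(X-sE_{12})=\tfrac{t-s}3Z_{123}+\dd(u+sb).
\end{equation}
Indeed, the right side agrees with $X-sE_{12}$ on $F_0$, and Lemma \ref{lem:base}(a) applies. For $0\le s\le t$ this is an $F_0$-descent contained in $\cB$.

\begin{lemma}\label{lem:big}
For $n\ge8$ we have $G(F_0,12)\ge 2^{n-7}/((n-4)(n-5))$. For all $n$ larger than an absolute constant, $G(F_0,12)\ge n^{0.105n}$.
\end{lemma}
\begin{proof}
By \eqref{eq:slow}, $|z_{F_0}(12,67)|=2/3$ on $\cB$. So Lemma \ref{lem:gain}(b) gives
\begin{equation}\label{eq:start}
G(F_0,12)\ge\tfrac23\,G(F,67)\qquad\text{for every frame }F\supseteq F_0\cup\{67\}.
\end{equation}

\emph{The exponential bound.} For $4\le k\le n-4$, let $F_k$ consist of $T$, the edges $14$ and $25$, all edges within $\{4,\dots,k+3\}$, and the edges $5j$ with $j>k+3$. Let $\gamma_k$ be the least $G(F_k,e)$ over edges $e=ih$ within $\{6,\dots,k+3\}$. For such an edge the potential is $V_i=1/k$, $V_h=-1/k$, and zero elsewhere. Thus Lemma \ref{lem:base}(b) applies, and so does Lemma \ref{lem:gain}(c), with $v=k+4$ and $\zeta=1/k$. In particular, $\gamma_{n-4}\ge1/(n-4)$.

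Let $k<n-4$. In $F_k^i$ the potential is the same, except that $V_v=1/k$. We pass from $F_k^i$ to $F_{k+1}$ by adding edges $vl$. Here $|z|=2/k$ for $l=h$, and $|z|=1/k$ for the $k-4$ vertices $l\in\{6,\dots,k+3\}\setminus\{i,h\}$. The same holds for $F_k^h$, with $i$ and $h$ exchanged. By Lemma \ref{lem:gain}(b) and (c),
\[
\gamma_k\ge\frac{2(k-1)}k\,\gamma_{k+1},\qquad\text{and hence}\qquad \gamma_4\ge\frac{3\cdot2^{n-8}}{(n-4)(n-5)}.
\]
Now use \eqref{eq:start} with $F=F_4$.

\emph{The superexponential bound.} Let $W=\{6,\dots,n-1\}$ and $N=n-6$. For a graph $H$ on $W$, put
\[
F_H=T\cup\{14,25,5n\}\cup\{4j,5j:j\in W\}\cup H .
\]
Let $e=ih\in H$. Since $F_H\subseteq F_{n-4}$, we have $G(F_H,e)\ge1/n$. Send a unit current from $i$ to $h$ in the subnetwork on $W\cup\{4,5\}$. Both $V_4$ and $V_5$ equal the mean of $V$ over $W$. Extending $V$ by this constant gives the potential in $F_H$, so Lemma \ref{lem:base}(b) applies.

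Let $y(H,e)=1/(V_i-V_h)$ be the effective conductance. By Dirichlet's principle, it is the minimum of $\sum_{jk\in F_H}(\psi_j-\psi_k)^2$ subject to $\psi_i-\psi_h=1$. In particular, it is at most the degree in $F_H$ of either end of $e$. Define
\[
M=\left\lfloor\frac{N^2}{5000}\right\rfloor,\qquad d_m=3+\frac{25m}{12N},\qquad c_M=\frac1n,\qquad c_m=\Bigl(1+\frac{0.22}{d_m}\Bigr)c_{m+1}.
\]
Take $N$ so large that $19d_M\le N/100$. We claim that if $H$ has $m$ edges, $1\le m\le M$, then
\begin{equation}\label{eq:claim}
G(F_H,e)\ge c_m\Bigl(\frac{d_m}{d_m+y(H,e)}-\frac1{20}\Bigr)\qquad\text{for all }e\in H .
\end{equation}
This holds for $m=M$, and we use downward induction. Write $d=d_m$ and $y=y(H,e)$. If $y\ge19d$ there is nothing to prove, so we may assume $y\le N/100$.

For $l\in W\setminus\{i,h\}$ we have $V_h\le V_l\le V_i$. So one of the edges $il$ and $lh$, call it $f_l$, has potential difference at least $1/(2y)$. The currents leaving $i$ are nonnegative and add up to $1$, of which $e$ carries $1/y$. The same is true of the currents entering $h$. Hence $f_l\in H$ for at most $4y-4$ vertices $l$. At least $24N/25$ vertices remain, and one of them has degree at most $25m/(12N)$ in $H$. Let $f=f_l$ for this vertex, and let $H'=H\cup\{f\}$.

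We have $|z_{F_H}(e,f)|=\theta/y$ on $\cB$, for some $\theta\in[1/2,1]$. The degree bound and the test function $\psi=yV$ give, respectively,
\[
y(H',f)\le d,\qquad y(H',e)\le y+\theta^2 .
\]
Put $\varphi=d/(d+y)$ and $\omega=(d+y)/y$. By Lemma \ref{lem:gain}(b), the induction hypothesis and $d_{m+1}\ge d$,
\[
\frac{G(F_H,e)}{c_{m+1}}\ge\frac d{d+y+\theta^2}-\frac1{20}+\frac{9\theta}{20y}
\ge\varphi\left[1+\frac1d\Bigl(\frac{\theta^2}\omega+\frac{9\theta\omega}{20}-\theta^2\Bigr)\right]-\frac1{20}.
\]
By the inequality of arithmetic and geometric means, the expression in parentheses is at least $\sqrt{9\theta^3/5}-\theta^2$. This function increases on $[1/2,1]$ and exceeds $0.22$ at $1/2$. The right side is thus at least $(1+0.22/d)(\varphi-1/20)$, which proves \eqref{eq:claim}.

For $H=\{67\}$ we have $y\le3\le d_1$. Then \eqref{eq:start} and \eqref{eq:claim} give $G(F_0,12)\ge\frac3{10}c_1$. Finally, $\sum_{m<M}1/d_m=\frac{12}{25}N\ln N+O(N)$ and $\sum_{m<M}1/d_m^2=O(N)$. Therefore $\ln c_1=0.1056\,n\ln n+O(n)$.
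\end{proof}

\begin{proof}[Proof of Theorem \ref{th:steer}]
Let $\gamma$ be either lower bound of Lemma \ref{lem:big}. We may assume that $t=\tau(\A)>0$ and, after relabelling, that $\ip{Z_{123}}X=t$. Say that a matrix has \emph{type} $(1jk,r)$ if it belongs to $\frac r3Z_{1jk}+\cC$. By A2, we have the following two operations.

\emph{Reset.} If $\ip{Z_{1jk}}Y=r$, then $Y\reach Y'$, where $Y'$ has type $(1jk,r)$ and the same first column as $Y$. Indeed, let $F$ consist of $jk$ and all edges at $1$. Then $Y'=\Phi_F(Y)$ by Lemma \ref{lem:base}(a).

\emph{Shift of $p$.} Let $Y$ have type $(1jk,r)$, and let $p\notin\{1,j,k\}$, $0<s\le r$ and $|\eta_p|\le\gamma s$. By \eqref{eq:slow} and Lemma \ref{lem:big}, $Y\reach Y'+\eta_pS_p$, where $Y'$ has type $(1jk,r-s)$. The difference $Y'-Y$ depends only on $s$ and the labelling, and the entries of its first column have modulus at most $s$.

Take $s=t/(n+9)$. Reset to type $(123,t)$ and shift $4,\dots,n$ in turn, arriving at type $(123,12s)$. Reset to $(124,4s)$ and shift $3$, arriving at $(124,3s)$. Reset to $(134,s)$ and shift $2$. The result is consistent.

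For $p\ge2$, its entry $(p,1)$ is $x_{p1}+\delta_p+\eta_p$. Here $|\delta_p|\le(n-1)s$, the $\delta_p$ do not depend on the $\eta$'s, and each $\eta_p\in[-\gamma s,\gamma s]$ is arbitrary. A consistent matrix is determined by its first column. So $\w$ is reachable whenever
\[
\Delta(\A,\w)\le\frac{\gamma-n+1}{n+9}\,t .
\]
Since $(n+9)(n-4)(n-5)\le n^3$, both statements follow.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:15}]
For $GCI$, Lemma \ref{lem:base}(b) holds for all currents. For $3\le k\le n-1$, use the frame consisting of all edges within $\{1,\dots,k\}$ and the edges $3j$ with $j>k$. Let $\gamma_k$ be the least gain of an edge within $\{1,\dots,k\}\setminus\{3\}$. The argument for the exponential bound gives $\gamma_{n-1}\ge1/(n-1)$ and $\gamma_k\ge(2-1/k)\gamma_{k+1}$. For $n=15$,
\[
\gamma_3\ge\frac1{14}\prod_{k=3}^{13}\Bigl(2-\frac1k\Bigr)>60 .
\]
Let $F$ be the frame with $k=3$ and $t=\ln1.05$. The $F$-descent of length $t$ along $12$ from $\Phi_F(tE_{12})$ lies in $\cB$ and ends at $0$. So $tE_{12}\reach\eta S_{15}$ for $|\eta|\le60t$, and $60t>\ln18$.
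\end{proof}

\subsection*{The upper bound}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $X_k=X_{k-1}-s_kE_{a_k}$, $1\le k\le K$, be corrections for $GCI$, and put $v_k=\Pi E_{a_k}$. Then $s_k=\theta_k\ip{X_{k-1}}{v_k}/\|v_k\|^2$ with $\theta_k\in(0,1]$. Define circulations by $g_K=0$ and
\[
g_{k-1}=g_k+\theta_k\bigl(1-\ip{g_k}{v_k}\bigr)v_k/\|v_k\|^2 .
\]
Then $\ip{g_{k-1}}{X_{k-1}}=\ip{g_k}{X_k}+s_k$, so $\sum_ks_k=\ip{g_0}{\Pi X_0}$. By \eqref{eq:Pi}, $\|\Pi X_0\|\le n\tau(\A)$. It remains to show that $\|g_0\|\le n^{n/2+1}$.

The vector $g_0$ is affine in each $\theta_k$, so its norm is largest when all $\theta_k\in\{0,1\}$. After renumbering, it is thus enough to bound a finite sequence $q_0=0,q_1,q_2,\dots$ in which $q_k$ is the orthogonal projection of $q_{k-1}$ onto $\{q:\ip q{v_k}=1\}$.

Let $q_\ell$ have the largest norm. Put $W_0=\{0\}$. Given $W_j$, let $k(j)$ be the largest $k\le\ell$ with $v_k\notin W_j$, and let $W_{j+1}$ be the span of $W_j$ and $v_{k(j)}$. The process stops at some $W_r$ with $r\le n^2$, and $q_\ell\in W_r$. Let $\sigma_j\in(0,1]$ be the distance of $v_{k(j)}$ from $W_j$, and let $b_j$ be the norm of the projection of $q_\ell$ onto $W_j$.

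We have $q_\ell-q_{k(j)}\in W_j$. By the choice of $\ell$, the projection of $q_{k(j)}$ onto $W_j$ therefore has norm at most $b_j$. The two vectors have the same coordinate $c$ along the unit normal to $W_j$ in $W_{j+1}$. From $\ip{q_{k(j)}}{v_{k(j)}}=1$ and $\|v_{k(j)}\|\le1$ we obtain $|c|\sigma_j\le1+b_j\sqrt{1-\sigma_j^2}$. Hence
\[
b_{j+1}^2=b_j^2+c^2\le(b_j+1)^2/\sigma_j^2,\qquad\text{and so}\qquad \|q_\ell\|=b_r\le r\Big/\prod_{j<r}\sigma_j .
\]

The product $\prod_j\sigma_j^2$ is the Gram determinant of the $v_{k(j)}$. Let $B$ be the $n\times r$ incidence matrix of the corresponding arcs. The determinant is
\[
\det(\mathrm{Id}_r-B^{\mathrm T}B/n)=n^{-n}\det(n\,\mathrm{Id}_n-BB^{\mathrm T}).
\]
The last matrix is the all-ones matrix plus the Laplacian of the graph formed by the remaining edges. By the matrix-tree theorem, its determinant is $n^2$ times the number of spanning trees of that graph. Being positive, it is at least $n^2$. Thus $\|q_\ell\|\le n^2\cdot n^{n/2-1}$, as required.
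\end{proof}

The same linearity justifies the remark on full corrections in Section \ref{sec:discussion}. Under $GCI$, let $\w$ be reachable and fix $i\ne j$. The final entry $x_{ij}$ of a sequence of corrections is affine in each $\theta_k$, so it is at least as large for some choice of $\theta_k\in\{0,1\}$. Each step is then a full correction or does nothing. Continue with the procedure of Lemma \ref{lem:relax} for a spanning tree containing $ij$, and take a limit point of the outcomes. Full corrections alone thus reach some $\w'$ with $w_i'/w_j'\ge w_i/w_j$.

\subsection*{The characterization}

\begin{proof}[Proof of Theorem \ref{th:char}]
Axioms A8 and A9, and the corrections, depend only on the diagnosis. So the `if' part follows from Proposition \ref{prop:L}. Conversely, assume A8 and A9. Let $\mathcal F$ be the finite family of all diagnoses. For a set $F$ of arcs, put
\[
\cK_F=\cC+\Bigl\{\sum_{a\in F}r_aE_a: r_a\ge0\Bigr\}.
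\]
Its relative interior $\cK_F^\circ$ is obtained by requiring all $r_a>0$.

\emph{Step 1: for $F\in\mathcal F$, the set $\Omega_F=\{X:D(X)=F\}$ equals $\cK_F^\circ$.}
By openness, $D\subseteq F$ on the closure $\overline{\Omega_F}$. This closure is preserved by corrections. Indeed, let $Y\in\overline{\Omega_F}$, $s>0$ and $b\in D(Y-sE_b)$. For $Y'\in\Omega_F$ near $Y$ we have $b\in D(Y'-sE_b)$, so $Y'-sE_b\in\Omega_F$ by A9. Full corrections follow by a limit.

A full correction therefore makes the diagnosis strictly smaller. From any $X\in\Omega_F$, full corrections on arcs of $F$ lead to an empty diagnosis, and hence into $\cC$ by A8. So $\Omega_F\subseteq\cK_F$, and $0\in\overline{\Omega_F}$ by A6. For small $\varepsilon>0$, openness and A9 give $X-\varepsilon\sum_{a\in F}E_a\in\Omega_F$. Thus $X\in\cK_F^\circ$.

Conversely, let all $r_a>0$. A point $Y\in\Omega_F$ close enough to $0$ lies in the span of $\cK_F$, so it can be written as $\dd u+\sum_F\varepsilon_aE_a$ with $|\varepsilon_a|<r_a$. Raising its entries one at a time and using A9 and A6 gives $\cC+\sum_Fr_aE_a\subseteq\Omega_F$.

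We record a consequence. If $F\in\mathcal F$ and $X=\dd u+\sum_Fr_aE_a$ with all $r_a\ge0$, then
\begin{equation}\label{eq:face}
\{a:r_a>0\}\subseteq D(X)\subseteq F .
\end{equation}
For the first inclusion, $x_a\ge m_a^+$ on $\cK_F$ by continuity. Apply this at $X-r_aE_a$, recalling that $m_a^+$ does not depend on $x_a$.

Call an edge \emph{neutral} in $F$ if neither of its orientations belongs to $F$. Call $F\in\mathcal F$ a \emph{chamber} if $\cK_F^\circ$ is open. This happens exactly when no nonzero circulation is supported on the neutral edges, that is, when they form a forest. The closed cones of the chambers cover the whole space.

\emph{Step 2: vertices with at most one neutral edge.}
Let $p$ and $q$ be the largest out-degree and in-degree occurring in $\mathcal F$. By A2, any set of at most $p$ arcs leaving a vertex is contained in a member of $\mathcal F$. The same holds for at most $q$ arcs entering a vertex.

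Suppose that $p+q\ge n$. Fix $v\ne k$ and split the other vertices into sets $P$ and $Q$ with $|P|<p$ and $|Q|<q$. The matrices
\[
E_{vk}+2\sum_{j\in P}E_{vj}\qquad\text{and}\qquad E_{kv}+2\sum_{j\in Q}E_{jv}
\]
differ by $2S_v$, so they have the same diagnosis. By \eqref{eq:face} it contains both $(v,k)$ and $(k,v)$, which is impossible. Hence $p+q\le n-1$. In particular, a vertex with no neutral edge has out-degree $p$ and in-degree $q$.

The same is true if $v$ has exactly one neutral edge $vk$ in $F$. Let $P$ and $Q$ now be its sets of out-neighbours and in-neighbours. Then
\[
X=E_{vk}+\sum_{j\in P}E_{vj}=S_v+\sum_{j\in Q}E_{jv}\in\cK_F .
\]
If $|P|<p$, two applications of \eqref{eq:face} give $(v,k)\in D(X)\subseteq F$, a contradiction. The argument for $|Q|=q$ is symmetric.

\emph{Step 3: removing two neutral edges.}
Let $vi$ and $vj$ be neutral in a chamber $F$. Then $ij$ is not neutral, and we may assume $(i,j)\in F$. Put $Z=Z_{ijv}$, $J=F\setminus\{(i,j)\}$ and $Y=\sum_{a\in J}E_a$. The neutral edges of $J$ contain exactly one cycle, so $\cK_J^\circ$ is open in the hyperplane $Z^\perp$. Since $\ip Z\cdot>0$ on $\cK_F^\circ$, Step 1 and \eqref{eq:face} give $D(Y)=J$. Moreover, every matrix near $Y$ with $\ip Z\cdot>0$ lies in $\cK_F^\circ$.

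Let $Y'=Y-\varepsilon E_{ij}$ with $\varepsilon>0$ small. Then
\[
I(Y'+2\varepsilon E_{jv})<I(Y+2\varepsilon E_{jv})=I(Y)\le I(Y').
\]
The first inequality holds because $(i,j)\in F=D(Y'+2\varepsilon E_{jv})$. The equality holds because $jv$ is neutral at both points, and the last inequality because $ij$ is neutral at $Y$. Hence $(v,j)\in D(Y')$. In the same way $(i,v)\in D(Y')$, and $J\subseteq D(Y')$ by openness.

Choose a chamber $F'$ with $Y'\in\cK_{F'}$. Then $F'\supseteq J\cup\{(v,j),(i,v)\}$. If $b\in F'$ is not on the triangle $ijv$, then $Y-sE_b\in\cK_J$ for small $s>0$, and \eqref{eq:face} gives $b\in D(Y)=J$. So at $v$ the chamber $F'$ has exactly one more outgoing arc, one more incoming arc, and two fewer neutral edges than $F$.

\emph{Step 4: identification with $L$.}
Repeating Step 3 and then using Step 2, we find that out-degree minus in-degree equals $p-q$ at every vertex of every chamber. Summing over the vertices gives $p=q$. Hence $g_F=\sum_{a\in F}E_a$ is a circulation for each chamber $F$. For $X=\dd u+\sum_Fr_aE_a\in\cK_F$ we have $L(X)\le\sum_Fr_a=\ip{g_F}X\le L(X)$. Thus $L=\ip{g_F}\cdot$ on $\cK_F$.

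Let $a\in D(X)$, and take a chamber $F$ with $X\in\cK_F$. By Step 1, $X-sE_a\in\cK_{D(X)}\subseteq\cK_F$ for small $s>0$. So $L(X-sE_a)=L(X)-s$ and $a\in D_L(X)$.

Conversely, let $a\in D_L(X)$. For some chamber $F$, the cone $\cK_F$ contains $X-sE_a$ for arbitrarily small $s>0$, and hence contains $X$. Since $L(X-sE_a)<L(X)$, we have $a\in F$. Writing $X=(X-sE_a)+sE_a$ and using \eqref{eq:face} gives $a\in D(X)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:back}]
Under A9, a correction that is not full preserves the diagnosis. By openness, a full correction cannot add an arc to it. So there is no backtracking.

Now suppose that optimal values are unique and A9 fails. Then there are $a\in D(X)$, $X'=X+sE_a$ with $s>0$, and an arc $b$ on another edge that belongs to exactly one of $D(X)$ and $D(X')$. Lower $x_b$ slightly in both matrices. Then $x_b$ is too high in one and too low in the other, and still $a\in D(X)$. Starting from $X'$, make a small correction of this comparison, then lower $x_a$ by $s$, and then correct the first comparison in the opposite direction. By openness these are three corrections, so $I$ backtracks.

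By Theorem \ref{th:char}, an index in the stated class therefore avoids backtracking exactly when $D=D_L$. It remains to decide when $L$ has unique optimal values. By continuity of $m_a^\pm$, this is the case exactly when no edge is neutral on a nonempty open set, that is, in a chamber. Since $g_F$ is a circulation, the number of neutral edges at each vertex of a chamber has the parity of $n-1$. For even $n$, neutral edges therefore exist. For odd $n$ they form a forest with all degrees even, so there are none.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem[Aguar\'on and Moreno-Jim\'enez(2003)]{AM2003}
Aguar\'on J and Moreno-Jim\'enez J M (2003). The geometric consistency index: Approximated thresholds. \emph{European Journal of Operational Research} \textbf{147}(1): 137--145.

\bibitem[Aguar\'on et al.(2021)]{Aguaron2021}
Aguar\'on J, Escobar M T and Moreno-Jim\'enez J M (2021). Reducing inconsistency measured by the geometric consistency index in the analytic hierarchy process. \emph{European Journal of Operational Research} \textbf{288}(2): 576--583.

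\bibitem[Aharoni et al.(1984)]{ADW1984}
Aharoni R, Duchet P and Wajnryb B (1984). Successive projections on hyperplanes. \emph{Journal of Mathematical Analysis and Applications} \textbf{103}: 134--138.

\bibitem[Aupetit and Genest(1993)]{AG1993}
Aupetit B and Genest C (1993). On some useful properties of the Perron eigenvalue of a positive reciprocal matrix in the context of the analytic hierarchy process. \emph{European Journal of Operational Research} \textbf{70}(2): 263--268.

\bibitem[Barnett and Lewis(1994)]{BL1994}
Barnett V and Lewis T (1994). \emph{Outliers in Statistical Data}, 3rd edition. Wiley: Chichester.

\bibitem[Boz\'oki et al.(2010)]{BFR2010}
Boz\'oki S, F\"ul\"op J and R\'onyai L (2010). On optimal completion of incomplete pairwise comparison matrices. \emph{Mathematical and Computer Modelling} \textbf{52}(1--2): 318--333.

\bibitem[Boz\'oki et al.(2015)]{BFP2015}
Boz\'oki S, F\"ul\"op J and Poesz A (2015). On reducing inconsistency of pairwise comparison matrices below an acceptance threshold. \emph{Central European Journal of Operations Research} \textbf{23}(4): 849--866.

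\bibitem[Brunelli(2017)]{Brunelli2017}
Brunelli M (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. \emph{Annals of Operations Research} \textbf{248}(1): 143--161.

\bibitem[Brunelli and Fedrizzi(2015)]{BF2015}
Brunelli M and Fedrizzi M (2015). Axiomatic properties of inconsistency indices for pairwise comparisons. \emph{Journal of the Operational Research Society} \textbf{66}(1): 1--15. arXiv:1306.6852.

\bibitem[Bryson(1995)]{Bryson1995}
Bryson N (1995). A goal programming method for generating priority vectors. \emph{Journal of the Operational Research Society} \textbf{46}(5): 641--648.

\bibitem[Cook and Kress(1988)]{CK1988}
Cook W D and Kress M (1988). Deriving weights from pairwise comparison ratio matrices: An axiomatic approach. \emph{European Journal of Operational Research} \textbf{37}(3): 355--362.

\bibitem[Crawford and Williams(1985)]{CW1985}
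Crawford G and Williams C (1985). A note on the analysis of subjective judgment matrices. \emph{Journal of Mathematical Psychology} \textbf{29}(4): 387--405.

\bibitem[Csat\'o(2018)]{Csato2018}
Csat\'o L (2018). Characterization of an inconsistency ranking for pairwise comparison matrices. \emph{Annals of Operations Research} \textbf{261}(1--2): 155--165.

\bibitem[Csat\'o(2019)]{Csato2019}
Csat\'o L (2019). Axiomatizations of inconsistency indices for triads. \emph{Annals of Operations Research} \textbf{280}(1--2): 99--110.

\bibitem[Doyle and Snell(1984)]{DS1984}
Doyle P G and Snell J L (1984). \emph{Random Walks and Electric Networks}. Mathematical Association of America: Washington.

\bibitem[Duszak and Koczkodaj(1994)]{DK1994}
Duszak Z and Koczkodaj W W (1994). Generalization of a new definition of consistency for pairwise comparisons. \emph{Information Processing Letters} \textbf{52}(5): 273--276.

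\bibitem[Fedrizzi et al.(2020)]{FCC2020}
Fedrizzi M, Civolani N and Critch A (2020). Inconsistency evaluation in pairwise comparison using norm-based distances. \emph{Decisions in Economics and Finance} \textbf{43}(2): 657--672.

\bibitem[Gaul and Gastes(2012)]{GG2012}
Gaul W and Gastes D (2012). A note on consistency improvements of AHP paired comparison data. \emph{Advances in Data Analysis and Classification} \textbf{6}(4): 289--302.

\bibitem[G\"unt\"urk and Thao(2019)]{GT2019}
G\"unt\"urk C S and Thao N T (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

\bibitem[Harker(1987)]{Harker1987}
Harker P T (1987). Derivatives of the Perron root of a positive reciprocal matrix: With application to the analytic hierarchy process. \emph{Applied Mathematics and Computation} \textbf{22}(2--3): 217--232.

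\bibitem[Holszty\'nski and Koczkodaj(1996)]{HK1996}
Holszty\'nski W and Koczkodaj W W (1996). Convergence of inconsistency algorithms for the pairwise comparisons. \emph{Information Processing Letters} \textbf{59}(4): 197--202.

\bibitem[Kingman(1961)]{Kingman1961}
Kingman J F C (1961). A convexity property of positive matrices. \emph{The Quarterly Journal of Mathematics} \textbf{12}(1): 283--284.

\bibitem[Koczkodaj and Szybowski(2016)]{KS2016}
Koczkodaj W W and Szybowski J (2016). The limit of inconsistency reduction in pairwise comparisons. \emph{International Journal of Applied Mathematics and Computer Science} \textbf{26}(3): 721--729.

\bibitem[Koczkodaj and Urban(2018)]{KU2018}
Koczkodaj W W and Urban R (2018). Axiomatization of inconsistency indicators for pairwise comparisons. \emph{International Journal of Approximate Reasoning} \textbf{94}: 18--29.

\bibitem[McKelvey(1976)]{McKelvey1976}
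McKelvey R D (1976). Intransitivities in multidimensional voting models and some implications for agenda control. \emph{Journal of Economic Theory} \textbf{12}(3): 472--482.

\bibitem[Meshulam(1996)]{Meshulam1996}
Meshulam R (1996). On products of projections. \emph{Discrete Mathematics} \textbf{154}: 307--310.

\bibitem[Pel\'aez and Lamata(2003)]{PL2003}
Pel\'aez J I and Lamata M T (2003). A new measure of consistency for positive reciprocal matrices. \emph{Computers \& Mathematics with Applications} \textbf{46}(12): 1839--1845.

\bibitem[Saaty(1977)]{Saaty1977}
Saaty T L (1977). A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology} \textbf{15}(3): 234--281.

\bibitem[Saaty(2003)]{Saaty2003}
Saaty T L (2003). Decision-making with the AHP: Why is the principal eigenvector necessary. \emph{European Journal of Operational Research} \textbf{145}(1): 85--91.

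\end{thebibliography}
\end{document}
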